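# Identification properties of the nonmonotone spectral projected gradient method SPG2

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spectral projected gradient method SPG2 of Birgin, Martínez and Raydan projects once per iteration and then backtracks along a feasible direction. A shortened step cannot make a new constraint active, so it is not clear that the method ever reaches the optimal face. We show that the spectral steplength can force it to do so. Let the feasible set be a polyhedron, the iterates bounded, the Armijo constant less than $1/2$ and the lower steplength safeguard small. If $f$ is of class $C^2$, then the projected gradients tend to zero, and the active constraints of a nondegenerate limit are identified in finitely many iterations. If $\nabla f$ is only Lipschitz continuous, identification holds for almost every linear perturbation of $f$, but it can fail for a strongly convex piecewise quadratic, whatever the memory of the line search. Under a weak sharpness condition, on any closed convex set, the method terminates finitely if its iterates are bounded and either $f$ is convex or $\nabla f$ is Hölder continuous with exponent greater than $1/2$. Termination can fail for exponent $1/2$. The counterexamples disprove two statements of Wang, Liu and Yang on SPG2.

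*Keywords:* Spectral projected gradient; Nonmonotone line search; Active constraints; Finite termination

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, let $\Omega\subseteq R^n$ be nonempty, closed and convex, and consider the problem

$$\min\{f(x):x\in\Omega\}.\tag{1}$$

When $\Omega$ is a polyhedron, the gradient projection method finds the active constraints of a nondegenerate limit in finitely many iterations, and afterwards acts as an unconstrained method. This was proved by Bertsekas [2] for bounds and by Calamai and Moré [9] for linear constraints. Burke and Moré [7,8] showed that the property is equivalent to the convergence of the projected gradients $\nabla_\Omega f(x_k)$ to zero. In the methods of [2,9], every iterate is the result of a projection.

Birgin et al. [3] combined gradient projection with the spectral steplength of Barzilai and Borwein [1] and the nonmonotone line search of Grippo et al. [11]. Their first method, SPG1, backtracks along the projection arc. Their second method, SPG2, computes one projection $y_k$ and backtracks along the segment $[x_k,y_k]$. It is SPG2 that is distributed as software [4].

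The cheaper search has a drawback: unless $y_k$ itself is accepted, no new constraint becomes active. Hager and Zhang [12, Section 1] point out that their active set algorithm, which uses such a search, is not guaranteed to identify the active constraints. The identification theorems of Lee [15, Theorems 1 and 2] for feasible-direction methods assume that the unit step is accepted. Nevertheless, steplength rules are designed in the expectation that the iteration eventually takes place in the free variables; see, for example, [14, Section 5.1].

Wang et al. [18] studied the projected gradients of both SPG methods. They stated that $\nabla_\Omega f(x_k)\to0$ for SPG2 [18, Corollary 3.5], and that SPG2 with bounded iterates terminates finitely under a weak sharpness condition [18, Theorem 5.1]. The proofs are written for SPG1. They rest on an inequality [18, Lemma 2.3] that requires the iterate to be a projection, and we shall see that both statements are false for SPG2.

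Those proofs use only the upper and lower bounds on the spectral steplength. We therefore ask: *does the spectral formula itself make SPG2 identify the active constraints?* Under mild conditions it does. A rejected unit step reveals large curvature, and the spectral formula responds by reducing the next trial steplength by a fixed factor. This can happen only a bounded number of times in a row.

Let $\gamma$ be the Armijo constant and $\alpha_{\min}$ the lower safeguard. For bounded sequences of iterates we prove the following.

1. On a polyhedron, $\nabla_\Omega f(x_k)\to0$ if a local curvature ratio $\kappa$ of $f$ is less than $2(1-\gamma)$ at the accumulation points. This covers every $C^2$ function when $\gamma<1/2$ and $\alpha_{\min}\|\nabla^2f\|<2(1-\gamma)$ at those points. Neither convexity nor a second-order sufficient condition is needed.
2. If $\nabla f$ is only $L$-Lipschitz, $\gamma<1/2$ and $\alpha_{\min}L<2(1-\gamma)$, then identification on a polyhedron holds for almost every linear perturbation of $f$.
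3. Identification can fail for a strongly convex piecewise quadratic. For each memory length, $2(1-\gamma)$ is the largest bound on $\kappa$ that works for all backtracking factors. Polyhedrality cannot be dropped.
4. Under weak sharpness, SPG2 terminates finitely if $f$ is convex or $\nabla f$ is locally Hölder continuous with exponent greater than $1/2$. The exponent $1/2$ is not enough.

The values $\gamma=10^{-4}$ and $\alpha_{\min}=10^{-30}$ used in [3] make the parameter restrictions harmless in practice. We know of no earlier proof of identification for SPG2 that does not assume that the unit step is accepted, or force this by a small trial steplength.

Section 2 states the algorithm and some known lemmas. Section 3 proves the identification theorems, and Section 4 shows that their hypotheses are needed. Finite termination is treated in Section 5.

## 2. Definitions and lemmas

The norm is Euclidean. We write $P_\Omega$ for the projection onto $\Omega$, and $T_\Omega(x)$ and $N_\Omega(x)$ for the tangent and normal cones. The projected gradient is $\nabla_\Omega f(x)=P_{T_\Omega(x)}(-\nabla f(x))$. By Moreau's decomposition,

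$$\|\nabla_\Omega f(x)\|=\operatorname{dist}(-\nabla f(x),N_\Omega(x)).\tag{2}$$

A point $z\in\Omega$ is *stationary* if $-\nabla f(z)\in N_\Omega(z)$, and *nondegenerate* if $-\nabla f(z)\in\operatorname{ri}N_\Omega(z)$. The face exposed at a stationary point $z$ is

$$E(z)=\arg\min\{\langle\nabla f(z),x\rangle:x\in\Omega\}.$$

If $\Omega$ is a polyhedron and $z$ is nondegenerate, then $z\in\operatorname{ri}E(z)$. In that case the points of $E(z)$ near $z$ have the same active constraints as $z$.

The parameters of the method are an integer $M\geqslant1$ and numbers $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$ and $0<\alpha_{\min}<\alpha_{\max}$. Let $\operatorname{clip}(t)$ be the point of $[1/\alpha_{\max},1/\alpha_{\min}]$ nearest to $t$. For $x\ne x'$ put

$$\rho(x,x')=\frac{\langle\nabla f(x')-\nabla f(x),x'-x\rangle}{\|x'-x\|^2}.$$

**Algorithm SPG2** (*Birgin et al. [3, Algorithm 2.2]*). Choose $x_0\in\Omega$ and $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$. For $k=0,1,\ldots$ do the following.

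*Step 1.* Set $g_k=\nabla f(x_k)$, $y_k=P_\Omega(x_k-\alpha_kg_k)$, $d_k=y_k-x_k$ and $\Delta_k=-\langle g_k,d_k\rangle$. Stop if $d_k=0$, that is, if $x_k$ is stationary.

*Step 2.* Let $F_k=\max\{f(x_{k-j}):0\leqslant j\leqslant\min\{k,M-1\}\}$. Starting from $\lambda=1$, replace $\lambda$ by a number in $[\sigma_1\lambda,\sigma_2\lambda]$ until

$$f(x_k+\lambda d_k)\leqslant F_k-\gamma\lambda\Delta_k.\tag{3}$$

Call the accepted value $\lambda_k$ and set $x_{k+1}=x_k+\lambda_kd_k$.

*Step 3.* Set $\rho_k=\rho(x_k,x_{k+1})$ and $\alpha_{k+1}=1/\operatorname{clip}(\rho_k)$.

A *run* is an infinite sequence generated by SPG2. Iteration $k$ is *full* if $\lambda_k=1$, and it *backtracks* otherwise. The optimality condition of the projection gives

$$n_k:=-g_k-\frac{d_k}{\alpha_k}\in N_\Omega(y_k),\qquad \Delta_k=\frac{\|d_k\|^2}{\alpha_k}+\langle n_k,d_k\rangle\geqslant\frac{\|d_k\|^2}{\alpha_k}.\tag{4}$$

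**Lemma 2.1** (*cf. Birgin et al. [5], Wang et al. [18]*). *For a bounded run, $d_k\to0$ and every accumulation point is stationary.*

**Proof.** We recall the argument of [11]. The sequence $F_k$ is nonincreasing and has a finite limit $F$. Choose $l(k)\in(k-M,k]$ with $f(x_{l(k)})=F_k$. By (3) and (4),

$$\|x_{j+1}-x_j\|^2\leqslant\alpha_{\max}\lambda_j\Delta_j\leqslant\gamma^{-1}\alpha_{\max}(F_j-f(x_{j+1})).$$

Since $f$ is uniformly continuous on bounded sets, induction on $i$ gives $f(x_{l(k)-i})\to F$ for each fixed $i\geqslant0$. Hence $f(x_k)\to F$ and $\lambda_k\Delta_k\to0$.

If $\Delta_k\geqslant\varepsilon>0$ on a subsequence, then $\lambda_k\to0$ there, and some step not exceeding $\lambda_k/\sigma_1$ was rejected. The mean value theorem gives points $\xi_k$ with $\xi_k-x_k\to0$ and $(1-\gamma)\Delta_k<\langle\nabla f(\xi_k)-g_k,d_k\rangle$. The right side tends to zero because $d_k$ is bounded, a contradiction. Thus $\Delta_k\to0$ and $d_k\to0$. Stationarity follows by taking limits in the inclusion in (4). □

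**Lemma 2.2** (*Burke and Moré [8]*). *Let $\Omega$ be a polyhedron and $z$ a stationary point. If $z_j\in\Omega$ and $\operatorname{dist}(-\nabla f(z),N_\Omega(z_j))\to0$, then $z_j\in E(z)$ for all large $j$.*

Indeed, a polyhedron has finitely many normal cones, so the distance is eventually zero. The same finiteness makes the constant in Hoffman's error bound uniform in the next lemma.

**Lemma 2.3** (*Hoffman [13]*). *If $\Omega$ is a polyhedron, there is $C\geqslant1$ such that, for all $x,y\in\Omega$ and $w\in R^n$,*

$$\operatorname{dist}(w,N_\Omega(x)\cap N_\Omega(y))\leqslant C\{\operatorname{dist}(w,N_\Omega(x))+\operatorname{dist}(w,N_\Omega(y))\}.$$

We now define the quantity that governs identification. The *curvature ratio* $\kappa(z)\in[0,\infty]$ is the infimum of the numbers $\kappa>0$ for which $z$ has a neighborhood $U$ such that

$$\rho(x,x+td)\leqslant\kappa\operatorname{clip}(\rho(x,x+t'd))\tag{5}$$

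whenever $x,x+d\in U\cap\Omega$, $d\ne0$ and $t,t'\in(0,1]$. It compares curvatures in one and the same direction, so it is not a condition number.

For every real $t$ we have

$$t\leqslant\max\{1,\alpha_{\min}t\}\operatorname{clip}(t),\qquad \operatorname{clip}(t)\geqslant1/\alpha_{\max}.\tag{6}$$

If $f$ is $C^2$ near $z$, both values of $\rho$ in (5) differ from $\langle\nabla^2f(z)d,d\rangle/\|d\|^2$ by an amount that tends to zero uniformly as $U$ shrinks. Hence (6) gives

$$\kappa(z)\leqslant\max\{1,\alpha_{\min}\|\nabla^2f(z)\|\}.\tag{7}$$

## 3. Identification properties

Let

$$R_k=2\int_0^1t\,\rho(x_k,x_k+td_k)\,dt.$$

This is a weighted mean of the curvatures along $d_k$, and $f(y_k)=f(x_k)-\Delta_k+\frac12R_k\|d_k\|^2$.

**Lemma 3.1.** *If iteration $k$ backtracks, then*

$$R_k\|d_k\|^2>2(1-\gamma)\Delta_k\geqslant2(1-\gamma)\|d_k\|^2/\alpha_k.\tag{8}$$

*If, in addition, $R_k\leqslant\kappa\operatorname{clip}(\rho_k)$, then $\alpha_{k+1}<\dfrac{\kappa}{2(1-\gamma)}\,\alpha_k$.*

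**Proof.** Since $F_k\geqslant f(x_k)$, the failure of (3) at $\lambda=1$ gives $f(y_k)>f(x_k)-\gamma\Delta_k$. This is the first inequality in (8), and the second is (4). The last assertion follows from $\operatorname{clip}(\rho_k)=1/\alpha_{k+1}$. □

**Theorem 3.1.** *Let $\{x_k\}$ be a bounded run, and suppose that $\kappa(z)<2(1-\gamma)$ at each of its accumulation points.*

(1) *There is an integer $m$ such that, from some index on, any $m$ consecutive iterations include a full one. Moreover,*
$$\lim_{k\to\infty}\ \min_{1\leqslant j\leqslant m}\|\nabla_\Omega f(x_{k+j})\|=0.$$

(2) *If $\Omega$ is a polyhedron, then $\nabla_\Omega f(x_k)\to0$. Every subsequence converging to a point $z$ lies eventually in $E(z)$.*

**Proof.** (1) The set of accumulation points is compact. Cover it by finitely many open sets on which (5) holds with a common constant $\kappa<2(1-\gamma)$. The distance from $x_k$ to this compact set tends to zero, and $d_k\to0$. So for large $k$ one of the open sets contains both $x_k$ and $y_k$, and (5) with $t'=\lambda_k$ gives $R_k\leqslant\kappa\operatorname{clip}(\rho_k)$.

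Put $\theta=\kappa/(2-2\gamma)<1$ and choose $m$ with $\theta^m\alpha_{\max}\leqslant\alpha_{\min}$. If $k$ is large and iterations $k,\ldots,k+m-1$ all backtrack, Lemma 3.1 gives $\alpha_{k+m}<\theta^m\alpha_k\leqslant\alpha_{\min}$. This is impossible.

Write $\pi_k=\|\nabla_\Omega f(x_k)\|$ and $\varepsilon_k=\|d_k\|/\alpha_{\min}+\|g_{k+1}-g_k\|$. By Lemma 2.1, $\varepsilon_k\to0$. By (2) and (4),

$$\operatorname{dist}(-g_{k+1},N_\Omega(y_k))\leqslant\varepsilon_k,\qquad \operatorname{dist}(-g_{k+1},N_\Omega(x_k))\leqslant\pi_k+\varepsilon_k.$$

Thus $\pi_{k+1}\leqslant\varepsilon_k$ after each full iteration, which proves (1).

(2) Since $x_{k+1}\in[x_k,y_k]$, we have $N_\Omega(x_{k+1})\supseteq N_\Omega(x_k)\cap N_\Omega(y_k)$. Lemma 2.3 gives

$$\pi_{k+1}\leqslant C(\pi_k+2\varepsilon_k)$$

for every $k$. Start from the most recent full iteration and apply this inequality at most $m-1$ times. For large $k$ we obtain $\pi_{k+1}\leqslant2mC^m\max_{k-m<j\leqslant k}\varepsilon_j$, so $\pi_k\to0$. The last assertion follows from (2) and Lemma 2.2. □

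Combining Theorem 3.1 with (7), we obtain the result for smooth problems.

**Corollary 3.1.** *Let $\Omega$ be a polyhedron, $f\in C^2$ and $\gamma<1/2$. Let $\{x_k\}$ be a bounded run with $\alpha_{\min}\|\nabla^2f(z)\|<2(1-\gamma)$ at each accumulation point $z$. Then $\nabla_\Omega f(x_k)\to0$. If the run converges to a nondegenerate point $z$, then $x_k$ and $z$ have the same active constraints for all large $k$.*

For strictly convex quadratics, the wait for a full iteration is at most logarithmic in the condition number.

**Corollary 3.2.** *Let $f$ be quadratic with Hessian eigenvalues in $[\mu,L]$, where $\mu>0$, and let $\gamma<1/2$ and $\alpha_{\min}L\leqslant1$. If $k,m\geqslant1$ and iterations $k,\ldots,k+m-1$ all backtrack, then $(2-2\gamma)^m<L/\mu$.*

**Proof.** Here $R_j=\rho_j\in[\mu,L]$ and $\operatorname{clip}(\rho_j)\geqslant\rho_j$. By (8), each backtracking iteration $j\geqslant1$ has $\rho_j>(2-2\gamma)\rho_{j-1}$. □

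If $\nabla f$ is only Lipschitz continuous, the curvature ratio can be arbitrarily large. Identification still holds for almost all problems. The first step of the proof follows the approach to generic nondegeneracy of Spingarn and Rockafellar [17].

**Theorem 3.2.** *Let $\Omega$ be a polyhedron, and let $\nabla f$ be Lipschitz continuous on $\Omega$ with constant $L$. Suppose that $\gamma<1/2$ and $\alpha_{\min}L<2(1-\gamma)$. Then, for Lebesgue almost every $c\in R^n$, every bounded run for the objective $f+\langle c,\cdot\rangle$ converges to a nondegenerate stationary point $z$, and $x_k$ and $z$ have the same active constraints for all large $k$.*

**Proof.** We first describe the exceptional set. Let $E$ be a face of $\Omega$ and $V$ the subspace parallel to it. The normal cone is the same cone $N_E$ at all points of $\operatorname{ri}E$, and it spans $V^\perp$. A point $z\in\operatorname{ri}E$ is stationary for the perturbed objective if and only if $-c=\nabla f(z)+w$ with $w\in N_E$.

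The map $(z,w)\mapsto\nabla f(z)+w$ is Lipschitz on the $n$-dimensional set $\operatorname{ri}E\times V^\perp$. So the vectors $c$ that arise with $w$ on the relative boundary of $N_E$ form a null set.

Next consider the Lipschitz map $G=P_V\nabla f:\operatorname{ri}E\to V$. Let $B$ be the set where $G$ has no derivative or has a singular one, with $B=\emptyset$ if $E$ is a vertex. By Rademacher's theorem and the area formula [10], $G(B)$ is null in $V$. A stationary point in $\operatorname{ri}E$ satisfies $G(z)=-P_Vc$. So the vectors $c$ that admit a stationary point in $B$ also form a null set.

Fix $c$ outside these null sets for all faces, and absorb it into $f$. Every stationary point $z$ is now nondegenerate. On its face $E=E(z)$ we have

$$G(x)=H(x-z)+o(\|x-z\|),\qquad x\in\operatorname{ri}E,\tag{9}$$

with $H:V\to V$ invertible. By Lemma 2.2, stationary points close to $z$ lie in $\operatorname{ri}E$ and are therefore zeros of $G$. Thus $z$ is an isolated stationary point. The accumulation points of a bounded run form a connected set, since $x_{k+1}-x_k\to0$. Hence the run converges to such a point $z$.

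By (4) and Lemma 2.2, $y_k\in\operatorname{ri}E$ for all large $k$. If one sufficiently late iteration is full, all later iterates lie in $E$, and the theorem follows. Suppose then that all late iterations backtrack.

Put $e_k=P_Vd_k$ and $r_k=\|d_k-e_k\|$. Since $n_k\in N_E$ and $n_k\to-\nabla f(z)\in\operatorname{ri}N_E$, the cone $N_E$ eventually contains a ball of $V^\perp$ with center $n_k$ and fixed radius $\delta>0$. Every element of $N_E$ has nonnegative inner product with $d_k$. So $\Delta_k\geqslant\langle n_k,d_k\rangle\geqslant\delta r_k$. As $R_k\leqslant L$, inequality (8) gives

$$r_k=O(\|d_k\|^2).$$

The point $p_k=y_k-e_k$ lies in $\operatorname{ri}E$ for large $k$. For $t\in[0,1]$, the distance between $p_k+te_k$ and $x_k+td_k$ is at most $r_k$. Also $e_k=-\alpha_kP_Vg_k$, because $n_k\in V^\perp$. Therefore

$$\|G(p_k)\|\leqslant\|e_k\|/\alpha_{\min}+Lr_k=O(\|d_k\|),$$

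and (9) gives $\|p_k-z\|=O(\|d_k\|)$. Using (9) once more, we obtain, uniformly in $t\in[0,1]$,

$$\begin{aligned}\langle\nabla f(x_k+td_k)-g_k,d_k\rangle&=\langle G(p_k+te_k)-G(p_k),e_k\rangle+O(r_k\|d_k\|)\\&=t\langle He_k,e_k\rangle+o(\|d_k\|^2).\end{aligned}\tag{10}$$

By (4), every $\lambda\leqslant\min\{1,2(1-\gamma)/(L\alpha_{\max})\}$ satisfies (3), so $\lambda_k$ is bounded away from zero. Hence (10) implies $R_k-\rho_k\to0$. Since $\rho_k\leqslant L$, (6) yields

$$R_k\leqslant(\max\{1,\alpha_{\min}L\}+o(1))\operatorname{clip}(\rho_k).$$

The maximum is less than $2(1-\gamma)$. Lemma 3.1 now gives $\alpha_k\to0$, a contradiction. □

## 4. Failure of identification

In this section, Step 2 multiplies each rejected $\lambda$ by a fixed factor $\sigma\in(0,1)$, and $\sigma_1,\sigma_2$ are chosen with $\sigma_1\leqslant\sigma\leqslant\sigma_2$.

**Theorem 4.1.** *Let $\Omega=\{(u,v)\in R^2\times R:v\geqslant0\}$, and let $M$ and $\gamma$ be given.*

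(1) *For every $\sigma$ and $\alpha_0$, there are a strongly convex piecewise quadratic $f$ with Lipschitz gradient and a starting point with the following properties. For all safeguards with $\alpha_{\min}\leqslant\alpha_0\leqslant\alpha_{\max}$, the iterates converge to the nondegenerate minimizer $0$, every iterate is interior to $\Omega$, and $\|\nabla_\Omega f(x_k)\|\to1$.*

(2) *Let $\beta\geqslant1$ and $\beta>2(1-\gamma)$. If $\sigma$ is sufficiently small and $\alpha_{\min}\leqslant\sigma\alpha_0/2$, then $f$ can be chosen with $\kappa(z)\leqslant\beta$ for all $z$. If $\beta=1$, it can be chosen quadratic.*

**Proof.** Write $\alpha=\alpha_0$. Choose $\lambda=\sigma^j\leqslant2(1-\gamma)$ with $j\geqslant1$, and choose $q\in(\sqrt{1-\lambda},1)$. Define positive numbers $\mu,L,a,b,c$ by

$$\mu=\frac{1-q}{\lambda\alpha},\quad L=\frac{1+q}{\lambda\alpha},\quad b^2=\frac{q+\lambda-1}{2q},\quad a^2=1-b^2,\quad c=\frac{b\mu}{aL}.$$

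Then $\mu a^2+Lb^2=1/\alpha$. Let

$$Q(u)=\tfrac12(\mu u_1^2+Lu_2^2),\qquad K=\{u:|u_2|\leqslant cu_1\},\qquad W(u)=\min_{w\in K}Q(u-w),$$

and, for $\beta\geqslant1$, let

$$f(u,v)=Q(u)+(\beta-1)W(u)+v+\frac{v^2}{2\alpha}.$$

In the inner product with squared norm $2Q$, the functions $W$ and $Q-W$ are half the squared distances to $K$ and to its polar cone. Both are convex and piecewise quadratic, with Lipschitz gradients. Thus $f$ has the stated regularity, $W$ and $\nabla W$ vanish on $K$, and $\nabla f(0)=(0,0,1)$.

We show by induction that, for suitable constants and $v_0>0$,

$$x_k=\bigl(q^ka/\mu,\ (-q)^kb/L,\ v_k\bigr),\qquad v_k=(1-\lambda)^kv_0,\qquad\alpha_k=\alpha.\tag{11}$$

Assume this up to index $k$. The $u$-part of $x_k$ lies in $K$, so

$$d_k=-\bigl(\alpha q^ka,\ \alpha(-q)^kb,\ v_k\bigr),\qquad \Delta_k=\alpha q^{2k}+v_k+v_k^2/\alpha,$$

and $x_k+\lambda d_k$ is the next point in (11). Put $\varepsilon=v_0/\alpha+v_0^2/\alpha^2$. Since $1-\lambda<q^2$,

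$$\alpha q^{2k}\leqslant\|d_k\|^2/\alpha\leqslant\Delta_k\leqslant(1+\varepsilon)\alpha q^{2k}.\tag{12}$$

Let $W_k(t)$ be the value of $W$ at the $u$-part of $x_k+td_k$. Then

$$f(x_k+td_k)-f(x_k)=-t\Delta_k+\frac{t^2}{2\alpha}\|d_k\|^2+(\beta-1)W_k(t).\tag{13}$$

We have $W_k(\lambda)=0$ and $\lambda\leqslant2(1-\gamma)$, so the step $\lambda$ satisfies (3). If it is taken, then $\rho_k=1/\alpha$ and $\alpha_{k+1}=\alpha$. It remains to show that the earlier trials $t=1,\sigma,\ldots,\sigma^{j-1}$ are rejected.

The linear function $\ell(u)=(-1)^{k+1}u_2-cu_1$ is nonpositive on $K$. At the trial point it equals $(t-\lambda)\alpha q^k(b+ca)$. The Cauchy–Schwarz inequality gives $\ell(u)^2\leqslant2(c^2/\mu+1/L)Q(u)$ for all $u$. Hence, for $t>\lambda$,

$$W_k(t)\geqslant\tfrac12\eta(t-\lambda)^2\alpha q^{2k},\qquad\eta=\frac{\alpha Lb^2}{1+c^2L/\mu}>0.$$

By (13), each earlier iteration $i$ decreased $f$ by at most $\lambda\Delta_i$. Thus

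$$F_k-f(x_k)\leqslant(M-1)\lambda(1+\varepsilon)q^{-2M}\alpha q^{2k}.$$

Together with (12) and (13), these estimates show that $t>\lambda$ is rejected whenever

$$t^2+(\beta-1)\eta(t-\lambda)^2>2(1+\varepsilon)\{(1-\gamma)t+(M-1)\lambda q^{-2M}\}.\tag{14}$$

This condition does not depend on $k$. For large $\beta$ it holds for all the earlier trials, and (11) follows. The iterates are interior, so $\nabla_\Omega f(x_k)=-g_k\to(0,0,-1)$. This proves (1).

For (2), take $j=1$, so that $\lambda=\sigma$ and only $t=1$ must be rejected. As $q\to1$ and $v_0\to0$, we have $\eta\to1$ and $\varepsilon\to0$. So (14) can be met if

$$1+(\beta-1)(1-\sigma)^2>2(1-\gamma)+2(M-1)\sigma,$$

which holds for small $\sigma$. Finally, let $r(d)$ be the Rayleigh quotient of $\operatorname{diag}(\mu,L,1/\alpha)$ at $d$. The convexity of $W$ and $Q-W$ gives $r(d)\leqslant\rho(x,x+td)\leqslant\beta r(d)$. Since $r(d)\leqslant L\leqslant1/\alpha_{\min}$, inequality (5) holds with $\kappa=\beta$. □

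**Remark.** Part (1) disproves Corollary 3.5 of [18]. It also shows that the exceptional set in Theorem 3.2 can be nonempty. The safeguards play no role, since $\rho_k=1/\alpha_0$ throughout. The example also applies to quadratic interpolation that falls back on halving when the interpolated step is too short, because for large $\beta$ the fallback is always used. Part (2) shows that the constant in Theorem 3.1 cannot be increased, and that Corollary 3.1 fails for every $\gamma>1/2$.

**Remark.** The bound on $\alpha_{\min}$ in Corollary 3.1 is also sharp when $M=1$. Take $f(u,v)=\frac L2(u^2+v^2)+v$ on the half-plane $v\geqslant0$. Let $\gamma<1/2$, $1-\sigma<(1-2\gamma)^2$ and $\alpha_0=\alpha_{\min}=2(1-\gamma)/(\sigma L)$. Then $\alpha_k=\alpha_0$ for all $k$, and the step $\sigma$ satisfies (3). The unit step is rejected when $(\sigma^{-1}-1)\alpha_0L^2u_k^2>v_k+Lv_k^2$. In that case $u_{k+1}=-(1-2\gamma)u_k$ and $v_{k+1}=(1-\sigma)v_k$, so the inequality persists and an interior starting point never reaches the boundary. Letting $\sigma\to1$ gives the claim. This also shows that Corollary 3.1 fails if the spectral formula is replaced by an arbitrary constant steplength.

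The next result shows that polyhedrality cannot be dropped from Theorem 3.1(2).

**Theorem 4.2.** *Let $\Omega=R^2\times D$, where $D$ is the closed unit disc. For every $M$ and every $\gamma<1/4$, there are a convex quadratic $f$, values of the other parameters and a convergent run such that $\kappa(z)<2(1-\gamma)$ for all $z$, but $\limsup_{k\to\infty}\|\nabla_\Omega f(x_k)\|>0$.*

**Proof.** Let $A$ be large, and put $\mu=1/(2A)$, $\alpha_{\min}=3/2$, $\alpha_0=\alpha_{\max}=A$ and

$$f(u,w)=\tfrac12(\mu u_1^2+u_2^2)+12(1-w_2).$$

By (7), $\kappa(z)\leqslant3/2<2(1-\gamma)$. Write $x_k=(u^k,w^k)$, let $(a_k,b_k)$ be the $u$-part of $g_k$, and put $p_k=|b_k/a_k|$. A step with $\lambda_k\alpha_k=t\in[1,A]$ multiplies $a_k$ by $1-t\mu\in[1/2,1)$, and multiplies $p_k$ by $\varphi(t)=(t-1)/(1-t\mu)$.

By continuity, there is $\tau\in(1,3/2)$ with $\varphi(A)\varphi(\tau)\varphi(3/2)=1$. Take $\sigma=\tau/A$, $a_0=1$ and $b_0=1/A$. Choose $w^0\in D$ with positive first coordinate, within distance $1/12$ of $w^*=(0,1)$. We claim that

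$$(\alpha_k,\lambda_k)=(A,1),\ (A,\sigma),\ (3/2,1)\quad\text{for }k\equiv0,1,2\pmod3,\text{ respectively}.$$

Suppose that this pattern holds up to the choice of $\lambda_k$. For $j\leqslant k$ we have $2^{-j}\leqslant a_j\leqslant1$. Also $p_j=2-2/A$ if $j\equiv1$, and $p_j\leqslant2/A$ otherwise. The curvature along the $u$-part of $d_k$ is $r_k=(\mu+p_k^2)/(1+p_k^2)$. For large $A$, it lies in $(3/4,1)$ if $k\equiv1$, and is less than $1/A$ otherwise.

For $\alpha\geqslant3/2$, the map $w\mapsto P_D(w+12\alpha w^*)$ fixes $w^*$. It has Lipschitz constant at most $1/17$ on $D$, since the projected points have norm at least $17$. At least half of the first $j$ iterations are full, and the others do not increase the distance to $w^*$. Hence

$$\|w^j-w^*\|\leqslant4^{-j}/12\leqslant a_j^2/12.$$

It follows that $f(x_j)\leqslant(A+3)a_j^2$ and $F_k\leqslant4^M(A+3)a_k^2$. If $k\equiv1$ and $A$ is large, then $f(y_k)\geqslant\frac12(A-1)^2a_k^2>F_k$, so the unit step is rejected. In all three cases the claimed step has $\lambda_k\alpha_kr_k\leqslant3/2<2(1-\gamma)$. Since $f$ is linear in $w$, this step satisfies (3).

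The $u$-part of $d_k$ has norm at least $3a_k/2$, and its $w$-part has norm at most $a_k/6$. So $\frac{81}{82}r_k\leqslant\rho_k\leqslant r_k$. Thus $\rho_k>2/3$ if $k\equiv1$, and $\rho_k<1/A$ otherwise. This gives the claimed $\alpha_{k+1}$ and completes the induction.

The run converges to $(0,w^*)$. The first coordinate of $w^k$ stays positive, so $w^k\ne w^*$ and the $w$-part of $d_k$ is nonzero. Each backtracking iteration therefore ends in the interior of $\Omega$, where $\|\nabla_\Omega f\|\geqslant12$. □

## 5. Finite termination

We return to a general closed convex set $\Omega$ and arbitrary parameters. Let $S$ be the set of stationary points, and assume that it is nonempty and convex. The weak sharpness condition of Burke and Ferris [6], in the form used in [18], is

$$-\nabla f(z)\in\operatorname{int}\bigcap_{x\in S}[T_\Omega(x)\cap N_S(x)]^\circ\quad\text{for all }z\in S.\tag{WS}$$

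For $x\in\Omega$ we have $x-P_S(x)\in T_\Omega(P_S(x))\cap N_S(P_S(x))$. So, as observed in [18], (WS) gives for each $z\in S$ a number $\delta>0$ such that

$$\langle\nabla f(z),x-P_S(x)\rangle\geqslant\delta\operatorname{dist}(x,S)\quad\text{for all }x\in\Omega.\tag{15}$$

The function $f$ has a constant value $f^*$ on $S$, because its derivative along any segment in $S$ vanishes.

The argument of [18] shows that the projections $y_k$ eventually lie in $S$. The difficulty for SPG2 is that (3) can reject a solution, because $\Delta_k$ may be much larger than $f(x_k)-f^*$. For convex $f$ we exclude this by a volume argument, in the spirit of the analysis of the ellipsoid method. It needs no modulus of continuity for $\nabla f$.

**Theorem 5.1.** *Let $S$ be nonempty and convex, and let* (WS) *hold. Suppose that either*

(a) *$\nabla f$ is locally Hölder continuous with exponent greater than $1/2$, or*

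(b) *$f$ is convex on $R^n$.*

*If the iterates of SPG2 are bounded, then the algorithm terminates finitely.*

**Proof.** Suppose that there is a bounded run. Put

$$z_k=P_S(x_k),\quad r_k=\|x_k-z_k\|>0,\quad h_k=g_k-\nabla f(z_k),\quad a_k=\langle\nabla f(z_k),x_k-z_k\rangle.$$

By Lemma 2.1, $r_k$, $h_k$ and $a_k$ tend to zero.

Along any subsequence with $x_k\to z\in S$, we have $\nabla f(z_k)\to\nabla f(z)$ and $n_k\to-\nabla f(z)$. By (4) and (15), eventually on this subsequence $a_k\geqslant\delta r_k/2$ and

$$0\leqslant\langle n_k,y_k-P_S(y_k)\rangle\leqslant-\tfrac12\delta\operatorname{dist}(y_k,S).$$

By compactness, $\liminf a_k/r_k>0$, and $y_k\in S$ for all large $k$. In particular, $f(x_k)-f^*=a_k+o(r_k)=(1+o(1))a_k$.

A late full iteration would stop the algorithm. So all late iterations backtrack, and

$$\gamma\Delta_k>F_k-f^*\geqslant(1+o(1))a_k.$$

Since $f$ is constant on $[z_k,y_k]$, we also have $\Delta_k=a_k+\langle h_k,x_k-y_k\rangle$. Put $c_0=(1-\gamma)/2$. There is then an index $k_0$ such that, for all $k\geqslant k_0$, we have $y_k\in S$, $\lambda_k\leqslant\sigma_2$ and

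$$\langle h_k,x_k-y_k\rangle\geqslant c_0\Delta_k\geqslant c_0a_k>0.\tag{16}$$

In case (a), (4) and (16) give $c_0\Delta_k\leqslant\|h_k\|\sqrt{\alpha_{\max}\Delta_k}$. Hence $a_k\leqslant\Delta_k=O(\|h_k\|^2)=o(r_k)$, a contradiction.

In case (b), $S$ is the solution set and $\nabla f$ is constant on it [16]. So $a_k$ is the value at $x_k$ of a fixed affine function that vanishes on $S$. Thus $a_{k+1}=(1-\lambda_k)a_k$ for $k\geqslant k_0$. Write $\hat x=(x,1)\in R^{n+1}$ and

$$\omega_k=\frac{\lambda_k}{a_{k+1}}=\frac1{a_{k+1}}-\frac1{a_k}.$$

The identity $x_{k+1}=(1-\lambda_k)x_k+\lambda_ky_k$ gives

$$\frac{\hat x_k}{a_k}=\frac{\hat x_{k_0}}{a_{k_0}}+\sum_{i=k_0}^{k-1}\omega_i\hat y_i.\tag{17}$$

Define linear functionals and convex bodies in $R^{n+1}$ by

$$\ell_k(x,s)=\langle h_k,sx_k-x\rangle,\qquad Z_k=[-1,1]^{n+1}+\sum_{i=k_0}^{k-1}[-\omega_i,\omega_i]\,\hat y_i.$$

We have $\ell_k(\hat x_k)=0$. For $i\geqslant k_0$, monotonicity of the gradient gives

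$$\ell_k(\hat y_i)=\langle\nabla f(x_k)-\nabla f(y_i),x_k-y_i\rangle\geqslant0.$$

Applying $\ell_k$ to (17), we find

$$\sum_{i=k_0}^{k-1}\omega_i|\ell_k(\hat y_i)|=-\frac{\ell_k(\hat x_{k_0})}{a_{k_0}}.$$

Since the run is bounded, it follows that $|\ell_k|\leqslant C\|h_k\|$ on $Z_k$, with $C$ independent of $k$.

Consider a chord of $Z_k$ parallel to $\hat y_k$, and measure its length in units of $\|\hat y_k\|$. This length is at most $2C\|h_k\|/\ell_k(\hat y_k)$. In passing to $Z_{k+1}$, it increases by $2\omega_k$. Fubini's theorem and (16) give

$$\frac{\operatorname{vol}Z_{k+1}}{\operatorname{vol}Z_k}\geqslant1+\frac{\omega_k\ell_k(\hat y_k)}{C\|h_k\|}\geqslant1+\frac{c_0\lambda_k}{C\|h_k\|}.$$

Since $h_k\to0$ and $\lambda_k\leqslant\sigma_2<1$, the right side is eventually at least $(1-\lambda_k)^{-(n+2)}$. So the positive sequence $a_k^{n+2}\operatorname{vol}Z_k$ is eventually nondecreasing.

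On the other hand, the points $y_i$ are bounded and $\sum_{i=k_0}^{k-1}\omega_i\leqslant1/a_k$. Thus $Z_k$ has diameter $O(1/a_k)$, and $a_k^{n+2}\operatorname{vol}Z_k=O(a_k)\to0$. This contradiction completes the proof. □

For bounded iterates and $f$ convex on $R^n$, case (b) supplies the missing proof of the SPG2 part of [18, Theorem 5.2]. The SPG2 part of [18, Theorem 5.1] is false, as we now show.

**Theorem 5.2.** *Let $\Omega=\{(u,v)\in R^2:v\geqslant0\}$. Fix any parameters, any $\alpha_0$, and any rule that chooses the reduced step in Step 2 from the data already computed. There is a function $f$, with $\nabla f$ Hölder continuous of exponent $1/2$, such that $S=\{v=0\}$, condition* (WS) *holds, and SPG2 generates an infinite convergent sequence.*

**Proof.** We first prescribe the data seen by the algorithm and then interpolate them. Let $x_0=(0,v_0)$ with $0<v_0\leqslant\min\{1,\alpha_{\min}\}$. On the line $v=0$ we prescribe $f=0$ and $\nabla f=(0,1)$. At the iterate $x_k=(u_k,v_k)$ we prescribe

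$$f(x_k)=v_k+v_k^{3/2},\qquad g_k=(-b_k,1),$$

with $b_k>0$ to be chosen. Then $y_k=(u_k+\alpha_kb_k,0)$ and $\Delta_k=\alpha_kb_k^2+v_k$.

Given the earlier data, $\alpha_k$ is a continuous function of $b_k$ with values in $[\alpha_{\min},\alpha_{\max}]$. Since $\gamma v_k<F_k$, the intermediate value theorem provides $b_k>0$ with

$$\gamma\Delta_k=F_k+\tfrac12(1-\sigma_2)v_k^{3/2}.\tag{18}$$

The unit step is rejected, because $f(y_k)=0>F_k-\gamma\Delta_k$. Let $\lambda\in[\sigma_1,\sigma_2]$ be the next trial, and put $x_{k+1}=x_k+\lambda d_k$, so that $v_{k+1}=(1-\lambda)v_k$. By (18) and $1-\lambda/2\geqslant\sqrt{1-\lambda}$,

$$F_k-\gamma\lambda\Delta_k\geqslant(1-\lambda)v_k+(1-\lambda)(1-\lambda/2)v_k^{3/2}\geqslant v_{k+1}+v_{k+1}^{3/2}.$$

So this trial is accepted, and the construction continues indefinitely.

We have $(1-\sigma_2)v_k\leqslant v_{k+1}\leqslant(1-\sigma_1)v_k$. Hence $F_k\leqslant2(1-\sigma_2)^{-M}v_k$, and (18) gives $b_k\leqslant Cv_k^{1/2}$. Here and below, $C$ is independent of $k$ and $v_0$. Thus $\sum b_k<\infty$, and $\{x_k\}$ converges.

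Let $\chi$ be a smooth function supported in the unit disc and equal to $1$ near the origin. For $x=(u,v)$ define

$$\phi_k(x)=\bigl(v_k^{3/2}-b_k(u-u_k)\bigr)\,\chi\!\left(\frac{3(x-x_k)}{\sigma_1v_k}\right),\qquad f(x)=v+\sum_{k\geqslant0}\phi_k(x).$$

The supports of the $\phi_k$ are pairwise disjoint and lie in $\{v>0\}$. Moreover,

$$|\phi_k|\leqslant Cv_k^{3/2},\qquad\|\nabla\phi_k\|\leqslant Cv_k^{1/2},\qquad\|\nabla^2\phi_k\|\leqslant Cv_k^{-1/2}.$$

So the series converges in $C^1$, and $f$ has the prescribed values and gradients. The last two bounds give

$$\|\nabla\phi_k(x)-\nabla\phi_k(x')\|\leqslant2C\|x-x'\|^{1/2}.$$

At most two supports meet $\{x,x'\}$, so $\nabla f$ is Hölder continuous with exponent $1/2$.

For small $v_0$ we have $\partial f/\partial v\geqslant1/2$ everywhere, and hence $S=\{v=0\}$. For $x\in S$, the cone $[T_\Omega(x)\cap N_S(x)]^\circ$ is the lower half-plane. It contains $-\nabla f(x)=(0,-1)$ in its interior, so (WS) holds. □

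## 6. Final remarks

The usual global analysis of SPG2 treats $\alpha_k$ as an arbitrary number in $[\alpha_{\min},\alpha_{\max}]$. That suffices for stationarity, but by Section 4 it cannot give identification, even for quadratic programs. Identification comes from the spectral formula, through Lemma 3.1.

Several cases remain open. Theorems 3.1, 3.2 and 5.1 assume bounded iterates, and the borderline case $\kappa(z)=2(1-\gamma)$ is not decided. Theorem 4.1(2) uses a small backtracking factor, so a larger constant may be valid when both $M$ and $\sigma_1$ are fixed. Finally, the example on the cylinder uses both safeguards, and we have not constructed one in which they are inactive.
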